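\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mbar}{\bar m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Outlier-Robust Segmentation at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the boundaries of a piecewise constant mean can be
located when an adversary replaces $M$ samples and the noise has only a bounded
covariance. We describe an algorithm based on small semidefinite programs, and
bound its error for any number of segments and any dimension. A lower bound shows
that this error is optimal, up to absolute constants and rounding, for every
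covariance bound. The results include dimensions so high that the segment means
cannot be estimated.
\end{abstract}

\section{Introduction}
Segmentation, or change-point detection, asks where the mean of a sequence
changes. Recorded sequences often contain gross errors, and \citet{kc} proposed a
convex objective that models them. Their consistency theorem covers two segments
of lengths $n_1+n_2=n$, independent scalar samples in an interval of length $B$,
and no outliers. If the two means differ by $\Delta$, then with probability at
least $1-\delta$ their split overshoots the boundary by less than
\begin{equation}\label{eq:kc}
 \frac{B^2n^2}{2\Delta^2n_1^2}\log\frac{2n_2}{\delta}.
\end{equation}
The optimal error for clean scalar sub-Gaussian data was later found by
\citet{vflr}. With outliers, the closest guarantees are for scalar data with
outliers spread along the sequence, and they carry a factor $\log n$
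\citep{liyu,bfl}.

We allow $K$ segments in $\mathbb{R}^d$, noise with covariance at most $\Sigma$,
and $M$ outliers whose positions and values are chosen after seeing the data. For
jumps of norm at least $\Delta$ and segments of length at least $\ell$, we show
that the smallest error attainable at all boundaries with probability $1-\delta$
has order
\begin{equation}\label{eq:rate}
 M\Big(1+\frac1\kappa\Big)+\frac{\log(K/\delta)}{\log(1+\kappa)},
 \qquad
 \kappa=\min\Big\{\frac{\Delta^2}{\|\Sigma\|},\
 \frac{\ell\Delta^4}{\tr(\Sigma^2)}\Big\}.
\end{equation}
So each outlier moves a boundary by about $1+1/\kappa$ samples. The upper bound
(Theorem~\ref{thm:upper}) holds once the segments are long enough for the changes
to be detected, and it allows martingale noise. The lower bound
(Theorem~\ref{thm:lower}) already holds for independent samples that are
identically distributed within each segment.

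A different estimator is needed, since one large outlier moves the split analyzed
in \eqref{eq:kc} to its own position. Ours compares intervals through a trimmed
matrix of inner products. Given $K$, $M$ and $\delta$, it needs no knowledge of
$\Sigma$, the jumps or the segment lengths.

{\bf Notation}: We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\preceq$ for the semidefinite order. The interval $(s,t]$ is
$\{s+1,\dots,t\}$, and it \emph{straddles} $\tau$ if $s<\tau<t$. A \emph{cell} is
an interval $(jh,(j+1)h]$ with $j$ an integer and $h\in\{1,2,4,\dots\}$.
Logarithms are natural.

\section{Outlier-Robust Segmentation}
Let $0=\tau_0<\tau_1<\dots<\tau_K=n$ and $n_k=\tau_k-\tau_{k-1}$. The clean
samples are $y_i=\mu_k+\xi_i\in\mathbb{R}^d$ for $i\in(\tau_{k-1},\tau_k]$, where
$\mu_{k+1}\ne\mu_k$. The noise is adapted to a filtration $(\mathcal F_i)$, and
\begin{equation}\label{eq:noise}
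 \E[\xi_i\mid\mathcal F_{i-1}]=0,\qquad
 \E[\xi_i\xi_i^T\mid\mathcal F_{i-1}]\preceq\Sigma
\end{equation}
for a fixed matrix $\Sigma\neq0$. Independent centered noise with covariances at
most $\Sigma$ is the main example. Put $\sigma^2=\|\Sigma\|$ and
$F^2=\tr(\Sigma^2)$.

We observe $x=(x_1,\dots,x_n)$. Given integers $M\ge0$ and $1\le H\le n$, we call
$x$ \emph{admissible} if $x_i\ne y_i$ for at most $M$ of any $H$ consecutive
indices. Otherwise $x$ is arbitrary. The case $H=n$ is a total budget of $M$
outliers, and a smaller $H$ permits a constant fraction of them. For $k<K$ define
\begin{gather*}
 \Delta_k=\|\mu_{k+1}-\mu_k\|,\qquad \ell_k=\min\{n_k,n_{k+1},H\},\qquad
 \kappa_k=\min\Big\{\frac{\Delta_k^2}{\sigma^2},
 \frac{\ell_k\Delta_k^4}{F^2}\Big\},\\
 R_k(t)=M\Big(1+\frac1{\kappa_k}\Big)+\frac{t}{\log(1+\kappa_k)} .
\end{gather*}

Our basic operation compares two differences of means. Take disjoint intervals
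$P,Q,P',Q'$ whose lengths are multiples of $m$. Cut each into $m$ consecutive
blocks of equal length, and let $\bar x^P_i$ be the average of the $i$th block of
$P$. Form the $m\times m$ matrix
\[
 G_{ij}=\ip{\bar x^Q_i-\bar x^P_i}{\bar x^{Q'}_j-\bar x^{P'}_j}.
\]
An outlier spoils only one row or one column. We would therefore like to delete a
few rows and columns so as to minimize the norm of the rest. This is a
minimization over masks $W_{ij}=p_iq_j$ with $p_i,q_j\in\{0,1\}$. We relax it by
allowing vectors $p_i,q_j$:
\begin{equation}\label{eq:sdp}
 \Phi(G)=\min\Big\{\frac{\|W\circ G\|}{m}:\ W_{ij}=\ip{p_i}{q_j},\
 \|p_i\|,\|q_j\|\le1,\ \sum_{i,j}W_{ij}\ge\tfrac34m^2\Big\},
\end{equation}
where $\circ$ is the entrywise product. This is a semidefinite program, because
$W$ is the off-diagonal block of a positive semidefinite matrix with diagonal
entries at most one. We write $T_m(P,Q;P',Q')=\Phi(G)$.

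\subsection{Algorithms}
Two auxiliary lemmas describe what $T_m$ measures. All proofs are in the
appendix. The first lemma says that the relaxation loses only a factor of two.

\begin{lemma}\label{lem:relax}
Let $c\in\mathbb{R}$, and let $\mathcal A,\mathcal B\subseteq\{1,\dots,m\}$ have
at least $7m/8$ elements each. If
$\|(G_{ij}-c)_{i\in\mathcal A,j\in\mathcal B}\|\le\eta m$, then
$|c|/2-\eta\le\Phi(G)\le|c|+\eta$.
\end{lemma}

The second shows that such sets exist with high probability.

\begin{lemma}\label{lem:compare}
Suppose that each of $P,Q,P',Q'$ lies within a segment, with $|P|,|Q|\ge h$ and
$|P'|,|Q'|\ge r$. Let $a$ be the true mean on $Q$ minus that on $P$, and define
$b$ likewise from $Q'$ and $P'$. Put
\[
 v=\sigma\|b\|\sqrt{\frac mh}+\sigma\|a\|\sqrt{\frac mr}
 +\sqrt{\frac{m^2\sigma^4+mF^2}{hr}} .
\]
For any $u\ge1$, with probability at least $1-12u^{-m/96}$, every $x$ with at
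most $m/16$ outliers in the four intervals satisfies
\[
 \tfrac12|\ip ab|-3200\,uv\le T_m(P,Q;P',Q')\le|\ip ab|+3200\,uv .
\]
\end{lemma}

The free parameter $u$ is used twice. It makes the failure probabilities summable
over scales, so that the error has no logarithm of $n$. It also produces the
denominator $\log(1+\kappa)$ for large jumps.

\subsubsection{Robust coarse-to-fine algorithm}
Algorithm~\ref{alg} first encloses each boundary in an interval. It then shrinks
the interval by bisection, using long reference cells on both sides.

Let $\mbar(t)$ be the smallest power of two that is at least $2000(M+t)$. A
\emph{candidate} of scale $h$ is a union $I=(jh,(j+5)h]$ of five consecutive
cells $J_1,\dots,J_5$, such that $16M\le h\le H/16$ and the \emph{padding}
$I^+=((j-16)h,(j+21)h]$ lies in $(0,n]$. Set
$\mbar_h=\mbar(\omega(h)+\log(1/\delta))$ and $m_h=\min\{h,\mbar_h\}$, and define
\[
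 \mathrm{score}(I)=h\,e^{-\mbar_h/m_h}\,T_{m_h}(J_1,J_5;J_2,J_4),\qquad
 \lambda_h=3200\sqrt{\mbar_h^2\sigma^4+\mbar_hF^2}.
\]
The user supplies either $K$ or the pair $(\sigma,F)$. The function $\omega$ pays
for the search over candidates:
\begin{center}
\begin{tabular}{l|cc}
 $\omega(h)$ & general version & single-change version\\ \hline
 $K$ supplied & $\log(3n)$ & $\log\log(3n)$\\
 $(\sigma,F)$ supplied & $\log(3n/h)$ & $\log\log(3n/h)$
\end{tabular}
\end{center}
The single-change version applies when $H=n$ and it is known that $K\le2$. It
keeps only the candidates that meet the first or the last $128h$ samples.

\begin{algorithm}[t]
\caption{Outlier-robust coarse-to-fine segmentation}\label{alg}
\textbf{Input:} Samples $x$; parameters $M,H,\delta$; either $K$ or $(\sigma,F)$.

\textbf{Selection.} If $K$ is supplied, choose $K-1$ candidates with disjoint
paddings so as to maximize their smallest score. Otherwise choose a largest
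family of candidates with disjoint paddings and $\mathrm{score}(I)>\lambda_h$.
Call them $I_1,\dots,I_{\hat K-1}$ from left to right. The components of
$(0,n]\setminus\bigcup_kI_k$ are the \emph{gaps}.

\textbf{Refinement.} For each $k<\hat K$:
\begin{enumerate}
\item Let $g$ be the minimum of $H$ and the lengths of the two gaps next to
$I_k$. Let $h$ be the largest power of two with $h\le g/8$, and $s$ the largest
multiple of $h$ with $s<\min I_k$.
\item Fix the reference cells $P_1=(s-2h,s-h]$, $P_2=(s-h,s]$,
$Q_2=(s+4h,s+5h]$ and $Q_1=(s+5h,s+6h]$.
\item For $r=h,h/2,\dots,1$, put $m=\min\{r,\mbar(\log(\hat K/\delta))\}$. Label
a cell $J$ of length $r$ \emph{left} if
$T_m(P_1,Q_1;P_2,J)\le T_m(P_1,Q_1;Q_2,J)$, and \emph{right} otherwise.
 \begin{itemize}
 \item If $(s+r,s+2r]$ is labeled right, keep $s$.
 \item Otherwise, if $(s+2r,s+3r]$ is labeled left, set $s\leftarrow s+2r$.
 \item Otherwise set $s\leftarrow s+r$.
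 \end{itemize}
\item Output $\hat\tau_k=s+1$.
\end{enumerate}
\end{algorithm}

The algorithm solves $O(n)$ programs \eqref{eq:sdp}, each with
$m=O(M+\log(n/\delta))$. Selection is greedy interval scheduling, combined with a
search over the scores when $K$ is supplied.

\subsection{Analysis of Algorithm~\ref{alg} for $K$ segments}
Our main result bounds the error at each boundary in terms of its own jump and
its two adjacent segments.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let
$\delta\in(0,1/2]$, assume \eqref{eq:noise}, and suppose that
\begin{equation}\label{eq:cond}
 \ell_k\ge C\big[1+R_k\big(\omega(\ell_k)+\log(1/\delta)\big)\big]
 \qquad\text{for all }k<K .
\end{equation}
Then with probability at least $1-\delta$, simultaneously for all admissible $x$,
Algorithm~\ref{alg} returns $\hat K=K$ and
\[
 |\hat\tau_k-\tau_k|\le C\left[M\Big(1+\frac1{\kappa_k}\Big)
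 +\frac{\log(K/\delta)}{\log(1+\kappa_k)}\right]\qquad\text{for all }k<K .
\]
\end{theorem}

No estimator has a smaller order of error, whatever the matrix $\Sigma$.

\begin{theorem}\label{thm:lower}
Fix a positive semidefinite $\Sigma\ne0$, numbers $\Delta>0$ and
$\delta\in(0,1/16]$, and integers $M\ge0$, $K\ge2$, $\ell\ge3$ and $n\ge2K\ell$.
Let $R$ be the quantity in \eqref{eq:rate}. For every estimator, which may depend
on all these parameters, there is an instance with $K$ segments of length at
least $\ell$, jumps of norm at least $\Delta$, and at most $M$ outliers in total,
for which
\[
 \PP\Big(\max_{k<K}|\hat\tau_k-\tau_k|\ge
 \frac12\Big\lfloor\frac{\min\{\ell,R\}}{204}\Big\rfloor\Big)>\delta .
\]
Its clean samples are independent, finitely supported and identically distributed
within each segment, with covariance at most $\Sigma$.
\end{theorem}

For $H=n$, every instance in this class has $\kappa_k\ge\kappa$. The two theorems
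therefore identify \eqref{eq:rate} as the minimax error, up to constants and
rounding, whenever \eqref{eq:cond} holds for $\ell$ and $\kappa$.

Condition \eqref{eq:cond} is itself of the right order when $n=O(K\ell)$. With
$(\sigma,F)$ supplied, it then reads $\ell\ge C'(1+R)$. If this fails and $\ell$
exceeds a constant, Theorem~\ref{thm:lower} forces an error proportional to
$\ell$.

\section{Study of Special Cases}
We report no experiments. Instead we compare the bounds with earlier ones in
three settings.

\subsection{Bounded scalar samples}
In the setting of \eqref{eq:kc} we have $K=2$, $M=0$ and $\sigma^2=F=B^2/4$. Put
$\ell=\min\{n_1,n_2\}$. Applied in both directions, \eqref{eq:kc} gives an error
of order $(n/\ell)^2(B/\Delta)^2\log(n/\delta)$. This is below $n$ only if
$\ell\gtrsim(B/\Delta)\sqrt{n\log(n/\delta)}$. Theorem~\ref{thm:upper} gives
\[
 |\hat\tau_1-\tau_1|\lesssim\frac{B^2}{\Delta^2}\log\frac1\delta
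 \qquad\text{once}\qquad
 \ell\gtrsim\frac{B^2}{\Delta^2}\Big(\log\log(3n)+\log\frac1\delta\Big).
\]
For clean sub-Gaussian data this order of error is due to \citet{vflr}.
Theorem~\ref{thm:upper} retains it when only the variance is bounded and
$O(\log(1/\delta))$ samples are adversarial.

\subsection{High-dimensional samples}
Let $\Sigma=I_d$, $\Delta=1$ and $H=n\asymp\ell$, with $K$ and $\delta$ fixed.
Then \eqref{eq:rate} has order $(M+1)(1+d/\ell)$. An error $o(\ell)$ is thus
attainable exactly when $\ell\gg M+\sqrt{(M+1)d}$, whereas estimating the means
to within the jump size takes $\ell\gtrsim d$ samples. For example, if
$\ell=d^{3/4}$, each outlier costs about $d^{1/4}$ samples.

\subsection{Random contamination}
Suppose that each sample is replaced independently with probability at most
$\varepsilon$, as in \citet{liyu}. Put $\Lambda=\log(n/\delta)$,
$H=\min\{n,\lfloor\Lambda/\varepsilon\rfloor\}$ and $M=\lceil3\Lambda\rceil$. By
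Chernoff's bound, a window of length $H$ has more than $M$ outliers with
probability at most $e^{(e-4)\Lambda}\le\delta/n$. So $x$ is admissible with
probability at least $1-\delta$, and Theorem~\ref{thm:upper} applies in any
dimension. For $d=1$ it gives an error $O((1+\sigma^2/\Delta_k^2)\Lambda)$,
provided that the adjacent segments are longer than a large multiple of this
quantity and $\varepsilon\le c\min\{1,\Delta_k^2/\sigma^2\}$ for a small absolute
$c$. This is the order that Li and Yu obtain with the best width of their scanning
window.

\section{Related Work and Conclusion}
For clean scalar data, \citet{vflr} found the optimal detection and localization
rates. They also use a detection step followed by local refinement. Optimal
detection in high dimension was studied by \citet{lgs} and \citet{pcv}, and our
dyadic candidates and the function $\omega$ follow these three papers.
\citet{pcv} raise the question of the multivariate localization rate. Without
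outliers, the scale $F^2/(n\Delta^4)$ appears in the asymptotic analysis of
\citet{ws}, and a quantity of the form $\kappa$ governs clustering \citep{gv}.

The closest work on localization with outliers is by \citet{liyu} and by
\citet{bfl}, who allow martingale noise. Both treat scalar data and bound the
error by a window width of order at least $\log n$. Li and Yu remark that a run
of adversarial outliers next to a boundary costs its own length.
Theorem~\ref{thm:lower} shows that the true cost is larger by the factor
$1+1/\kappa$. \citet{lcwy} test for a change under heavy tails with independent
coordinates. \citet{tcly} study online detection under random contamination, and
a logarithm of the jump size also appears in the denominator of their delay.

Several of our tools are borrowed. Block averages come from median-of-means
estimation \citep{lm}, and inner products between distinct samples from
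high-dimensional testing \citep{cq}. Deleting rows and columns to control a
spectral norm appears in \citet{ajksz} and \citet{chlln}.
Lemma~\ref{lem:barrier} is a sequential form of a known stability property
\citep{dkp}, and we prove it by the barrier method of \citet{bss} and \citet{sv}.
The first case of Lemma~\ref{lem:couple} is the two-point construction of
\citet{dllo}. The second adapts the idea, familiar from uniformity testing
\citep{pan}, that samples carry no information until they collide.

We extended the guarantee of Katz and Crammer to outliers, many segments, many
dimensions and unbounded noise, and showed that the resulting error is minimax.
Some questions remain. Our constants are far too large for practical use, and a
bound $M$ must be supplied. The lower bound concerns $H=n$ and the full class
\eqref{eq:noise}, so narrower classes such as Gaussian noise may allow a smaller
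error. We also have not shown that the term $\omega$ in \eqref{eq:cond} is
necessary for every $\Sigma$ when $n$ is much larger than $K\ell$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:relax}}
The indicator matrix of $\mathcal A\times\mathcal B$ is feasible in
\eqref{eq:sdp}, since $(7/8)^2\ge3/4$. Its objective value is at most $|c|+\eta$.

Now let $W$ be any feasible matrix, and put $E_{ij}=G_{ij}-c$ on
$\mathcal A\times\mathcal B$. We have $|W_{ij}|\le1$, and at most $m^2/4$ pairs
lie outside $\mathcal A\times\mathcal B$. Hence
$\sum_{\mathcal A\times\mathcal B}W_{ij}\ge m^2/2$. Expanding $\ip{p_i}{q_j}$ in
coordinates and applying Cauchy--Schwarz gives
\[
 \Big|\sum_{\mathcal A\times\mathcal B}W_{ij}E_{ij}\Big|
 \le\|E\|\Big(\sum_i\|p_i\|^2\Big)^{1/2}\Big(\sum_j\|q_j\|^2\Big)^{1/2}
 \le\eta m^2 .
\]
Therefore $m\|W\circ G\|\ge|\sum_{\mathcal A\times\mathcal B}W_{ij}G_{ij}|
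\ge|c|m^2/2-\eta m^2$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
Given a filtration $(\mathcal G_j)_{j=0}^m$, call a random set
$\mathcal D\subseteq\{1,\dots,m\}$ \emph{$p$-rare} if
$\{j\in\mathcal D\}\in\mathcal G_j$ and
$\PP(j\in\mathcal D\mid\mathcal G_{j-1})\le p$ for all $j$. We use the next
lemma, which is proved in Section~\ref{sec:barrier}.

\begin{lemma}\label{lem:barrier}
Let $X_1,\dots,X_m$ be adapted random vectors with
$\E[X_jX_j^T\mid\mathcal G_{j-1}]\preceq S$, where $S$ is
$\mathcal G_0$-measurable. For every $p\in(0,1)$ there is a $p$-rare set
$\mathcal D$ such that, almost surely,
\[
 \Big\|\sum_{j\notin\mathcal D}X_jX_j^T\Big\|\le\frac2p\big(\tr S+m\|S\|\big).
\]
\end{lemma}

Take $p=1/(96eu)$. A $p$-rare set satisfies
$\E(eu)^{|\mathcal D|}\le(1+peu)^m\le e^{m/96}$, so Markov's inequality gives
\begin{equation}\label{eq:rare}
 \PP(|\mathcal D|>m/96)\le u^{-m/96}.
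\end{equation}
For $U\in\{P,Q,P',Q'\}$, let $\xi^U_i$ be the average noise in the $i$th block of
$U$. By \eqref{eq:noise}, its second moment matrix, conditioned on the past of
that block, is at most $(m/|U|)\Sigma$. For the clean samples, $G_{ij}-\ip ab$ is
a signed sum of the eight terms
\[
 \ip{\xi^U_i}{b},\qquad \ip{a}{\xi^V_j},\qquad \ip{\xi^U_i}{\xi^V_j},
 \qquad U\in\{P,Q\},\ V\in\{P',Q'\}.
\]
We bound the matrix of each term after deleting rare sets of rows and columns.

\paragraph{Linear terms.} The rows with
$|\ip{\xi^U_i}{b}|>p^{-1}\sigma\|b\|\sqrt{m/h}$ form a $p$-rare set, by
Chebyshev's inequality. Without them the matrix has norm at most
$mp^{-1}\sigma\|b\|\sqrt{m/h}$. In the same way, deleting a $p$-rare set of
columns leaves $\ip a{\xi^V_j}$ with norm at most $mp^{-1}\sigma\|a\|\sqrt{m/r}$.

\paragraph{Bilinear terms.} Suppose that $U$ precedes $V$; otherwise exchange
their roles. Apply Lemma~\ref{lem:barrier} to $\Sigma^{1/2}\xi^U_i$ with
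$S=(m/|U|)\Sigma^2$. Let $Z$ be the $d\times m$ matrix with columns $\xi^U_i$,
where the deleted ones are set to zero. Then
\[
 \|Z^T\Sigma Z\|=\|\Sigma^{1/2}ZZ^T\Sigma^{1/2}\|
 \le\frac{2m}{p|U|}(F^2+m\sigma^4).
\]
The matrix $Z$ is determined before $V$ begins. So the lemma applies again, to
$Z^T\xi^V_j\in\mathbb{R}^m$ with $S=(m/|V|)Z^T\Sigma Z$. Here
$\tr S\le m\|S\|$. After this second deletion, the matrix
$\ip{\xi^U_i}{\xi^V_j}$ has squared norm at most
\[
 \frac{4m^2}{p|V|}\,\|Z^T\Sigma Z\|
 \le\frac{8m^2}{p^2}\cdot\frac{m^2\sigma^4+mF^2}{hr}.
\]

\paragraph{Combining the terms.} We have deleted six rare sets of rows and six of
columns. By \eqref{eq:rare}, with probability at least $1-12u^{-m/96}$ they
contain at most $m/16$ rows and $m/16$ columns in total. Delete also the rows and
columns affected by outliers, at most $m/16$ of each. At least $7m/8$ rows and
$7m/8$ columns remain. Passing to a submatrix does not increase the norm, and
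$4\sqrt8\le12$. Hence the remaining part of $G_{ij}-\ip ab$ has norm at most
$12mv/p\le3200\,uvm$, and Lemma~\ref{lem:relax} applies. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We first specialize Lemma~\ref{lem:compare} to one boundary. Let $C_0=10^{17}$.

\begin{lemma}\label{lem:calib}
Fix $k<K$ and $t\ge\log2$, and put $r_*=C_0R_k(t)$ and $\mbar=\mbar(t)$. Let
$r\ge r_*$ be a power of two, and $m=\min\{r,\mbar\}$. Let $P,Q,P',Q'$ be
disjoint cells of length at least $r$ within $H$ consecutive indices, each inside
segment $k$ or segment $k+1$, with $|P|=|Q|=h\ge\ell_k/128$. Then with
probability at least $1-12e^{-20t}(r_*/r)^{1/192}$, every admissible $x$
satisfies
\begin{equation}\label{eq:sep}
 \tfrac12|\ip ab|-\Delta_k^2/8\le T_m(P,Q;P',Q')\le|\ip ab|+\Delta_k^2/8 .
\end{equation}
Moreover,
\begin{equation}\label{eq:thr}
 3200\,e^{\mbar/m}\sqrt{(\mbar^2\sigma^4+\mbar F^2)/(hr)}<\Delta_k^2/8 .
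\end{equation}
\end{lemma}

Section~\ref{sec:calib} has the proof. We take $C=1152\,C_0$. All the events
below depend only on the clean samples.

\paragraph{Step 1: scores.} Put $t_h=\omega(h)+\log(1/\delta)$. A candidate $I$
of scale $h$ contains at most $M\le m_h/16$ outliers. If it straddles no
boundary, apply Lemma~\ref{lem:compare} with $a=b=0$ and $u=e^{\mbar_h/m_h}$.
This gives $\mathrm{score}(I)\le\lambda_h$, except with probability
$12e^{-\mbar_h/96}\le12e^{-20t_h}$.

Now fix $k$. Since $\ell_k\ge64$, there is a power of two
$h\in(\ell_k/128,\ell_k/64]$. In all four cases
$\omega(h)\le\omega(\ell_k)+5$, so $t_h\le9(\omega(\ell_k)+\log(1/\delta))$.
Then \eqref{eq:cond} gives $h\ge C_0R_k(t_h)\ge16M$. Choose
$I^*_k=(jh,(j+5)h]$ with $(j+2)h\le\tau_k\le(j+3)h$. Its padding lies in
$(\tau_k-19h,\tau_k+19h]$, and $19h<\ell_k/2$. So the $I^*_k$ are candidates with
disjoint paddings. In the single-change version $I_1^*$ is kept, because
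$\min\{n_1,n_2\}<128h$.

For $I^*_k$ we have $a=b=\mu_{k+1}-\mu_k$. By Lemma~\ref{lem:calib} with $r=h$,
its statistic is at least $3\Delta_k^2/8$, except with probability
$12e^{-20t_h}$. By \eqref{eq:thr}, this implies
$\mathrm{score}(I^*_k)>\lambda_h$.

Each candidate has been used at most once, so the total failure probability is at
most $12\delta^{20}\sum_Ie^{-20\omega(h)}$, where $h$ is the scale of $I$. In the
general version there are at most $n/h$ candidates of scale $h$, and the sum is
at most $1$. In the single-change version there are at most $256$ of each scale,
and the sum is at most $256\sum_{i\ge0}(1+i/2)^{-20}\le512$. As $\delta\le1/2$,
the failure probability is at most $\delta/2$. Assume from now on that none of
these failures occurs.

\paragraph{Step 2: selection.} If $(\sigma,F)$ is supplied, the $I^*_k$ show that
at least $K-1$ candidates are selected. If $K$ is supplied, $\lambda_h$ does not
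depend on $h$, and the $I^*_k$ show that all $K-1$ selected scores exceed it. In
both cases every selected interval straddles a boundary. Since the intervals are
disjoint, $\hat K=K$ and $I_k$ straddles $\tau_k$ and no other boundary.

The $k$th gap therefore lies in segment $k$. This segment is covered by the gap
and the selected intervals next to it. Because of the paddings, the gap is at
least $16/5$ times as long as these intervals together. So its length lies in
$[n_k/2,n_k]$.

In the refinement of $I_k$ we thus have $\ell_k/2\le g\le\ell_k$. Also $g$ is at
least $16$ times the scale of $I_k$, so $|I_k|\le5h/2$. The initial pair $(s,h)$
then satisfies
\begin{equation}\label{eq:start}
 \ell_k/32<h\le\ell_k/8,\qquad h\text{ divides }s,\qquad s<\tau_k<s+4h .
\end{equation}
At most eight pairs with $h$ a power of two satisfy \eqref{eq:start}, and this
list is deterministic. For each of them, $P_1,P_2$ lie in segment $k$ and
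$Q_1,Q_2$ lie in segment $k+1$. They span $8h\le H$ indices.

\paragraph{Step 3: labels.} Let $t=\log(K/\delta)\ge\log4$ and $r_*=C_0R_k(t)$.
Consider each pair in \eqref{eq:start} and each power of two $r\in[r_*,h]$.
Consider each cell $J$ of length $r$ that lies in
$(s,s+4h]\cap(\tau_k-3r,\tau_k+3r]$ and does not straddle $\tau_k$. Apply
Lemma~\ref{lem:calib} to the two statistics that label $J$. There are at most
$8\cdot6\cdot2=96$ statistics for each $r$. The probability that
\eqref{eq:sep} fails for any of them is at most
\[
 96\cdot12\,e^{-20t}\sum_{i\ge0}2^{-i/192}
 \le96\cdot12\cdot280\cdot4^{-19}e^{-t}\le\frac{\delta}{2K}.
\]
Exclude these events for all $k$. With Step~1, we have excluded probability at
most $\delta$.

If such a cell $J$ lies in segment $k$, then
$T_m(P_1,Q_1;P_2,J)\le\Delta_k^2/8$ and $T_m(P_1,Q_1;Q_2,J)\ge3\Delta_k^2/8$, so
$J$ is labeled left. Likewise, if it lies in segment $k+1$, it is labeled right.
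Hence for $J=(w,w+r]$, the label left implies $\tau_k>w$, and the label right
implies $\tau_k<w+r$. Both implications are trivially true when $J$ straddles
$\tau_k$.

\paragraph{Step 4: bisection.} Suppose that $s<\tau_k<s+4r$ at the start of a
round with $r\ge r_*$. The two tested cells lie in the range considered in
Step~3. In each of the three branches, the implications above give
$s<\tau_k<s+2r$ for the updated $s$. This is the same property for the next
round, and it holds initially by \eqref{eq:start}.

If $r_*\le1$, the last round ends with $s<\tau_k<s+2$, so $\hat\tau_k=\tau_k$.
Otherwise consider the first round with $r<r_*$. At its start
$s<\tau_k<s+4r$. The later search ranges are nested, so
$s<\hat\tau_k<s+4r$ as well. Hence $|\hat\tau_k-\tau_k|<4r_*\le CR_k(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct two sequences that have different boundaries and nearly the same
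samples. Here $\kappa$ is as in \eqref{eq:rate}.

\begin{lemma}\label{lem:couple}
Let $\ell\ge3$, $1\le r\le\ell$ and $N\ge3\ell$ be integers. There are jointly
distributed sequences $y^0,y^1$ of length $N$, and finitely valued random
variables $s^0,s^1$, with the following properties.
\begin{enumerate}
\item For $\beta\in\{0,1\}$, conditionally on $s^\beta$, the samples of $y^\beta$
are independent and finitely supported, with covariance at most $\Sigma$. They
are identically distributed on each side of $\tau^\beta=\ell+\beta r$. The two
means have norm at most $\Delta$ and are at distance $\Delta$.
\item The number $D$ of indices with $y^0_i\ne y^1_i$ satisfies $D\le r$,
$\E D\le8r\kappa$ and $\PP(D=0)\ge(1+\kappa)^{-17r}$.
\end{enumerate}
\end{lemma}

Section~\ref{sec:couple} has the proof. Let
$r=\lfloor\min\{\ell,R\}/204\rfloor$. The theorem is trivial if $r=0$, so assume
$r\ge1$.

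Lay out $L=\lfloor K/2\rfloor$ consecutive stretches of length $3\ell$. At least
$\ell$ indices are left over. If $K$ is even, add them to the last stretch. If
$K$ is odd, make them a noiseless last segment with mean $3(L+1)\Delta w$, where
$w$ is a fixed unit vector. In each stretch $g$, draw an independent copy of the
objects in Lemma~\ref{lem:couple} and an independent fair bit $\beta_g$. The
clean data there are $y^{\beta_g}+3g\Delta w$. This gives $K$ segments of length
at least $\ell$, with jumps of norm at least $\Delta$.

Let $g^*$ be the first stretch with $D\le M$, if there is one. In that stretch
the adversary shows $y^0+3g^*\Delta w$, which changes at most $M$ samples. Given
all the coupled pairs and the other bits, the observations do not depend on
$\beta_{g^*}$. But this bit moves $\tau_{2g^*-1}$ by $r$. With $\pi=\PP(D\le M)$,
any estimator therefore errs by at least $r/2$ with probability at least
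\[
 \tfrac12\big(1-(1-\pi)^L\big)\ge\tfrac14\min\{1,L\pi\}.
\]
Since $r\le R/204$, one of the numbers $M$, $M/\kappa$ and
$\log(K/\delta)/\log(1+\kappa)$ is at least $68r$.
\begin{itemize}
\item In the first case $D\le r\le M$, so $\pi=1$.
\item In the second case $\E D\le M/2$, so $\pi\ge1/2$.
\item In the third case $\pi\ge(\delta/K)^{1/4}$. As $L\ge K/3$ and
$K/\delta\ge32$, we get $L\pi\ge\frac13\delta(K/\delta)^{3/4}>4\delta$.
\end{itemize}
In each case the error probability exceeds $\delta$. It then exceeds $\delta$
conditionally on some value of $(\beta_g,s^{\beta_g})_{g\le L}$. By
Lemma~\ref{lem:couple}, this conditional law is an instance of the required
kind. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{sec:barrier}
Condition on $\mathcal G_0$. The case $S=0$ is trivial, so assume $S\ne0$ and put
$c=2/p$. We construct adapted matrices $N_j\succ0$ with
$\tr(SN_j^{-1})\le1/c$, starting from $N_0=c\,(\tr S)I$.

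Given $N=N_{j-1}$, let $Y=(N+cS)^{-1}$. Since $N^{-1}-Y=cN^{-1}SY$ and
$N^{-1}\succeq Y$,
\[
 \gamma:=\tr(SN^{-1})-\tr(SY)=c\tr(N^{-1}SYS)\ge c\tr(YSYS)>0 .
\]
Define $q=X_j^TYX_j+\gamma^{-1}X_j^TYSYX_j$. Then
\[
 \E[q\mid\mathcal G_{j-1}]\le\tr(SY)+\gamma^{-1}\tr(YSYS)\le2/c=p .
\]
If $q\ge1$, put $j$ in $\mathcal D$ and set $N_j=N+cS$. This preserves both
properties, and it happens with conditional probability at most $p$.

If $q<1$, set $N_j=N+cS-X_jX_j^T$. This matrix is positive definite because
$X_j^TYX_j<1$. The Sherman--Morrison formula and $q<1$ give
\[
 \tr(SN_j^{-1})=\tr(SY)+\frac{X_j^TYSYX_j}{1-X_j^TYX_j}
 \le\tr(SY)+\gamma=\tr(SN^{-1}).
\]
Finally, $N_m\succ0$ means that
$\sum_{j\notin\mathcal D}X_jX_j^T\preceq c\,((\tr S)I+mS)$. \qed

\subsection{Proof of Lemma~\ref{lem:calib}}\label{sec:calib}
We drop the index $k$ and use the elementary bounds
$\kappa/(1+\kappa)\le\log(1+\kappa)\le\kappa/\sqrt{1+\kappa}$. The first gives
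$R(t)\ge(M+t)/\log(1+\kappa)$. Since $\mbar\le4000(M+t)$, it follows that
\[
 \theta:=\mbar/r_*\le\epsilon\log(1+\kappa),\qquad\epsilon=4000/C_0 .
\]
Put $u=e^{\mbar/m}\sqrt{r/r_*}\ge1$ and $z=\mbar/(r\kappa)$. We have
$\mbar/m\le1+\theta$ and $2\epsilon\le1/2$, so
\[
 u^2z\le e^{2+2\theta}\,\frac\theta\kappa
 \le e^2\epsilon\,\frac{(1+\kappa)^{2\epsilon}\log(1+\kappa)}{\kappa}
 \le e^2\epsilon\le10^{-12}.
\]
In particular $z\le1$. Let $\bar v\ge v$ be the quantity in
Lemma~\ref{lem:compare} with $\mbar$ in place of $m$. We know that
$\|a\|,\|b\|\le\Delta$, $\sigma^2\le\Delta^2/\kappa$,
$F^2\le\ell\Delta^4/\kappa$ and $h\ge\max\{r,\ell/128\}$. Hence
\[
 \bar v\le\Delta^2\big(2\sqrt z+\sqrt{z^2+128z}\big)\le14\Delta^2\sqrt z,
 \qquad 3200\,u\bar v\le0.045\,\Delta^2<\Delta^2/8 .
\]
This proves \eqref{eq:thr}. Both $r$ and $\mbar$ are at least $16M$, so the four
cells contain at most $m/16$ outliers. Lemma~\ref{lem:compare} now gives
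\eqref{eq:sep}, except with probability
\[
 12u^{-m/96}=12e^{-\mbar/96}(r_*/r)^{m/192}\le12e^{-20t}(r_*/r)^{1/192}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{sec:couple}
\paragraph{Case 1: $\kappa=\Delta^2/\sigma^2$.} Let $w$ be a unit top eigenvector
of $\Sigma$. Let $e_i$ be independent Bernoulli variables with mean
$q=\kappa/(4+\kappa)$. Set $y_i^\beta=\pm e_i\Delta w/(2q)$, with the plus sign
for $i\le\tau^\beta$, and let $s^0,s^1$ be constant. The means are
$\pm\Delta w/2$, and the covariance is
$\frac{\Delta^2(1-q)}{4q}ww^T=\sigma^2ww^T\preceq\Sigma$. The variable $D$ is
binomial with parameters $r$ and $q$. So $\E D\le r\kappa$ and
$\PP(D=0)=(1+\kappa/4)^{-r}$.

\paragraph{Case 2: $\kappa=\ell\Delta^4/F^2\le\Delta^2/\sigma^2$.} We use sparse
samples whose signs are fixed before the boundary and random after it. Work in an
eigenbasis of the range of $\Sigma$, with eigenvalues $\nu_j>0$, and put
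\[
 u_j=\frac{\Delta\nu_j}{F},\qquad q_j=\frac{2\Delta^2\nu_j}{F^2},\qquad
 p=\frac1{1+\kappa}.
\]
Then $\sum_ju_j^2=\Delta^2$, $u_j^2/q_j=\nu_j/2$ and $\sum_jq_j^2=4\kappa/\ell$.
The case assumption gives $q_j\le2/\ell\le2/3$.

Let $\rho_1,\dots,\rho_N$ be independent, equal to $p$ with probability $p$ and
to $1$ otherwise. Note that $\E[1/\rho_i]\le2$. Given $\rho$, let $e_{ij}$ be
independent Bernoulli variables with means $\rho_iq_j$. Let $\zeta_{ij}$, for
$0\le i\le N$, be independent fair signs, independent of $(\rho,e)$. Let $f(j)$
be the first $i$ with $e_{ij}=1$, or $\infty$ if there is none. Define
\[
 s^\beta_j=\begin{cases}\zeta_{f(j),j},&f(j)\le\tau^\beta,\\
 \zeta_{0j},&\text{otherwise},\end{cases}
 \qquad
 y^\beta_{ij}=\frac{e_{ij}u_j}{\rho_iq_j}\times
 \begin{cases}s_j^\beta,&i\le\tau^\beta,\\ \zeta_{ij},&i>\tau^\beta.\end{cases}
\]

Given $(\rho,e)$, the sign vector $s^\beta$ is uniform and independent of
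$(\zeta_{ij})_{i>\tau^\beta}$. So these three objects are mutually independent.
Conditionally on $s^\beta$, the samples are therefore independent, and
identically distributed on each side of $\tau^\beta$. Given also $\rho_i$, the
coordinates of $y_i^\beta$ are independent with second moments
$\nu_j/(2\rho_i)$. Their means are $s_j^\beta u_j$ before the boundary and $0$
after it, whatever the value of $\rho_i$. Hence the covariance of $y^\beta_i$
given $s^\beta$ is diagonal, with entries at most $\nu_j$. This proves the first
property.

The two sequences agree outside $(\ell,\ell+r]$. For $i$ in this interval they
can differ only if there is a \emph{collision}, that is, $e_{ij}=e_{i'j}=1$ for
some $j$ and some $i'<i$. There are fewer than $2\ell$ such $i'$, so
\[
 \E D\le r\cdot2\ell\sum_jq_j^2=8r\kappa .
\]
Harris's inequality \citep{harris} states that, for independent Bernoulli
variables, an intersection of decreasing events has probability at least the
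product of their probabilities. We apply it given $\rho$, and use
$1-z\ge e^{-2z}$ for $0\le z\le1/2$:
\[
 \PP(D=0\mid\rho)\ge\prod_{i=\ell+1}^{\ell+r}\prod_{i'<i}\prod_j
 \big(1-\rho_i\rho_{i'}q_j^2\big)
 \ge\prod_{i=\ell+1}^{\ell+r}e^{-16\kappa\rho_i}.
\]
The $\rho_i$ are independent. Since $\kappa p\le\log(1+\kappa)$, we have
$\E e^{-16\kappa\rho_i}\ge pe^{-16\kappa p}\ge(1+\kappa)^{-17}$. This proves the
second property. \qed

\end{document}
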